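\documentclass[11pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[A large dam observed only at its critical levels]
{Optimal control of a large dam observed only at its critical levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of large capacity $L$ is fed by a Poisson stream. Damage is
charged at a rate proportional to $L$ while the dam is empty or
overfull. Abramov minimized the limiting cost over constant loads
$1+C/L$; the minimum is a positive constant $J^{const}$. We find how
much can be gained by an operator who has a memory and a clock, but
learns about the level only when the dam empties or overflows. Suppose
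that the release intervals have a finite third moment and can be
rescaled to give any load in $[1-\delta,1+\delta]$, where $\delta\to0$
and $L\delta\to\infty$. Then the least cost is asymptotic to
$2J^{const}/(L\delta)$, for every ratio of the two damage costs. If the
release intervals are unrestricted, the least cost has exact order
$1/L$, and we find the constant within a factor $1.4$. The lower bounds
rest on a sharp inequality: the mean exit time of Brownian motion from
an interval of length $\ell$ moving along a smooth non-random path is at
most $\ell^2/2$ times the logarithmic mean of the two exit
probabilities.
\end{abstract}

\maketitle

\section{\bf Introduction}

This paper concerns a dam whose level is seen only when something goes
wrong. The dam has a lower and an upper critical level, the distance $L$
between them is large, and units of water enter according to a Poisson
process. Between the critical levels the operator chooses the release
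rate. At the lower level the release stops, and above the upper level a
prescribed fast release takes over. Each of these two regimes causes
damage at a rate proportional to $L$.

The model is due to Abramov \cite{A1}, who looked for the best constant
release rate. The optimal load has the form $1+C/L$, and its cost tends
to a positive constant. The later papers \cite{A2}, \cite{A3} add water
costs and compound Poisson input, and the control there is still a
single constant. There is a large literature on level-dependent control
of dams and inventories (e.g.\ \cite{Faddy}, \cite{CWY}), but such
policies require the level to be measured. The dam of \cite{A1} needs
only two signals, one for emptiness and one for overflow. We call them
\emph{alarms}, and ask how far the cost can be reduced with the same two
signals if the operator may remember them and has a clock. Inventories
whose level is observed only at zero were studied by Bensoussan,
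\c{C}akany{\i}ld{\i}r{\i}m and Sethi \cite{BCS} and by Bai, Chen and
Stolyar \cite{Bai}, who proved that optimal policies exist. The state in
such problems is a conditional distribution, and we know of no earlier
sharp asymptotics for the two-sided problem considered here.

In queueing language, the dam is a single-server queue with Poisson
input, whose rate we take to be $1$. The lower level is the empty queue.
A service that starts with more than $L$ customers present has a given
distribution $B_2$ with mean $\rho_2\in(0,1)$. All other services are
called \emph{normal}. Idle time costs $J_1=j_1L$ per unit, and time
spent on $B_2$-services costs $J_2=j_2L$ per unit, where $j_1,j_2>0$. We
consider two classes of policies based on the alarms. In the class
$\A_\delta$, $0<\delta<1$, the $n$th normal service lasts $r_n\xi_n$.
Here the operator chooses the load $r_n\in[1-\delta,1+\delta]$, and the
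$\xi_n$ are independent copies of a fixed positive random variable $\xi$
with
\begin{equation}\label{1.1}
\E\xi=1,\qquad \E\xi^2=\rho_{1,2},\qquad \E\xi^3<\infty .
\end{equation}
In the class $\A$ the lengths of normal services are arbitrary. Let
$J^\delta(L)$ and $J^{all}(L)$ be the infima of the long-run average
cost over these classes.

We use the notation
\begin{equation}\label{1.2}
\kappa=\frac{j_2\rho_2}{1-\rho_2},\qquad
\Psi(\alpha,\beta)=\min_{\theta\in\mathbf{R}}
\frac{\theta(\alpha+\beta\e^{\theta})}{2(\e^{\theta}-1)},\qquad
\Psi=\Psi(j_1,\kappa).
\end{equation}
Throughout, expressions of the form $0/0$ are defined by continuity. The
least limiting cost of a constant load $1+C/L$ is
$J^{const}=\rho_{1,2}\Psi$ (Lemma \ref{lem-const}). Our main result,
Theorem \ref{thm-main}, states that
\[
J^\delta(L)\sim\frac{2J^{const}}{L\delta}
\qquad\mbox{as }\delta\to0,\ L\delta\to\infty ,
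\]
and that
\[
\frac{4\Psi-o(1)}{L}\le J^{all}(L)\le\frac{4\Psi+o(1)}{(\e-2)L}
\qquad\mbox{as }L\to\infty .
\]
Thus in the first regime \emph{the optimal cost of a constant load can
be divided by $L\delta/2$, and asymptotically by no more}. No choice of
service times brings the cost below the order $1/L$.

Three features of the solution deserve mention.

\smallskip
$\bullet$ The lower bounds cover all randomized, history-dependent
policies. They hold even if the whole past of the system is disclosed at
every alarm.

\smallskip
$\bullet$ The asymptotically optimal policy in $\A_\delta$ is simple.
After an alarm it moves the level, without seeing it, to the middle of
the dam, and then follows a linear timetable. A return to the interior
is familiar from impulse control with full observation (see \cite{CWY}).
Here the middle is the right target however unequal the costs are. The
costs affect only the slope of the timetable.

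\smallskip
$\bullet$ Optimality against all other timetables follows from a sharp
inequality for Brownian motion in a moving interval (Theorem
\ref{thm-exit}), which appears to be new. Anderson's inequality
\cite{Anderson} gives its special case of equal exit probabilities, and
this suffices only when $j_1=\kappa$. Exit probabilities for linearly
moving walls were computed by Chupeau, B\'enichou and Redner \cite{CBR},
who mention nonlinear motion as a direction for further study.

\smallskip
Section 2 defines the policies and represents their cost. Section 3,
which can be read independently, proves the inequality for Brownian
motion. Section 4 derives the lower bounds for the dam. Section 5
constructs the policies and states the solution of the control problem.
Section 6 contains concluding remarks.

\section{\bf The controlled queue and its cost}

Let $X_n\in\{1,\ldots,L\}$ be the number of customers at the start of
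the $n$th normal service. Let $S_n$ be the length of this service and
$A_n$ the number of arrivals during it. The first normal service starts
at time $T_0=0$ with $X_1=1$, and the $(n+1)$st starts at time $T_n$.
Put
\[
I_n=\mathbf{1}\{X_n+A_n-1=0\},\qquad O_n=(X_n+A_n-1-L)^+ .
\]
The $n$th normal service ends with a \emph{lower alarm} if $I_n=1$, and
with an \emph{upper alarm} if $O_n\ge1$. A lower alarm is followed by an
idle period of mean $1$. An upper alarm is followed by $B_2$-services
until a departure leaves $L$ customers, and their total duration has
conditional mean $O_n\rho_2/(1-\rho_2)$. In all cases
\begin{equation}\label{2.1}
X_{n+1}=X_n+A_n-1+I_n-O_n .
\end{equation}

A policy may use a random seed that is independent of everything else.
Let $\F_n$ be generated by the seed and the history of the system on
$[0,T_n]$. The decision for the $n$th normal service may depend
measurably on $S_1,\ldots,S_{n-1}$, on the index $m<n$ of the last alarm
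($m=0$ if there was none), and on the information $\F_m$. In $\A_\delta$
the decision is the load $r_n$. In $\A$ it is the length $S_n>0$ itself,
subject only to $\E S_n<\infty$. Because of the seed, $\A$ allows any
service time distributions. The policies of Section 5 use only the
alarms and the lengths of past normal services.

The cost $J$ of a policy is the lower limit, as $n\to\infty$, of the
expected damage on $[0,T_n]$ divided by $\E T_n$. This is the usual
ratio criterion for semi-Markov decision problems \cite{Ross}. For the
policies of Section 5 the limit exists. For a constant load it is the
functional $p_1J_1+p_2J_2$ computed in \cite{A1}, where $p_1$ and $p_2$
are the fractions of idle time and of $B_2$-service time.

The expected damage on $[0,T_n]$ equals $LG_n$, where
\[
G_n=\E\sum_{i=1}^n(j_1I_i+\kappa O_i).
\]
Since $\E A_i=\E S_i$, summing \eqref{2.1} gives
\[
\E T_n=n+\E X_{n+1}-1+\frac1{1-\rho_2}\,\E\sum_{i=1}^nO_i .
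\]
Hence $n\le\E T_n\le n+L+c_0G_n$, where $c_0=1/(\kappa(1-\rho_2))$. With
$\gamma=\liminf_{n\to\infty}G_n/n$ we obtain
\begin{equation}\label{2.2}
\frac{L}{\gamma^{-1}+c_0}\le J\le L\gamma .
\end{equation}

One may prefer to charge $J_2$ for all the time during which the
queue-length exceeds $L$. By level crossing, the number of arrivals in
$[0,T_n]$ that find more than $L$ customers equals the number of
$B_2$-services. As the input is Poisson, this only changes $\kappa$ to
$j_2/(1-\rho_2)$, and our results hold with that value.

For the class $\A_\delta$ we realize $A_n$ as $N_n(r_n\xi_n)$, where the
$N_n$ are independent unit Poisson processes, and write
$A_n(r)=N_n(r\xi_n)$. These variables are nondecreasing in $r$. For
fixed $r$ they are independent and identically distributed, with
\begin{equation}\label{2.3}
\E A_n(r)=r,\qquad \mathrm{Var}\,A_n(r)=r+r^2(\rho_{1,2}-1),
\end{equation}
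and their third moments are bounded for $r\le2$.

The following lemma identifies the benchmark. For $C\ge0$ it is
contained in \cite{A1}. For $C<0$ it corrects formula (5.3) of the arXiv
version of \cite{A1}, which is unbounded as $C\to0$, so we include a
proof.

\begin{lem}\label{lem-const}
Let the load be constant and equal to $\rho_1=1+C/L$, where $C$ is real,
and put $\theta=2C/\rho_{1,2}$. Then
\[
\lim_{L\to\infty}J=\rho_{1,2}\,
\frac{\theta(j_1+\kappa\e^\theta)}{2(\e^\theta-1)} .
\]
The least of these limits is $J^{const}=\rho_{1,2}\Psi$.
\end{lem}

\begin{proof}
Let $\widehat B_1(s)=\E\e^{-s\rho_1\xi}$. By \cite[Sections 2--4]{A1},
\[
p_1=\frac{1-\rho_2}{1+(\rho_1-\rho_2)Q_L},\qquad
p_2=\frac{\rho_2+\rho_2(\rho_1-1)Q_L}{1+(\rho_1-\rho_2)Q_L},
\]
where the increasing sequence $Q_n$ has generating function
$\widehat B_1(1-z)/(\widehat B_1(1-z)-z)$. For $z=\e^{-s/L}$ with
$s>\max(\theta,0)$, the denominator is
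$L^{-2}(\rho_{1,2}s^2/2-Cs+o(1))$. So the Laplace--Stieltjes transform
of $x\mapsto Q_{\lfloor Lx\rfloor}/L$ tends to $1/(\rho_{1,2}s/2-C)$,
which is the transform of $(\e^{\theta x}-1)/C$. The extended continuity
theorem \cite[XIII.1]{Feller} gives $Q_L/L\to(\e^\theta-1)/C$, and the
lemma follows by substitution.
\end{proof}

\section{\bf Exit of Brownian motion from a moving interval}

Between two alarms the operator learns nothing that could make the
release depend on the input. On the diffusion scale the level is
therefore $f(t)+W_t$, where $W$ is a standard Brownian motion and $f$ is
non-random. Denote the logarithmic mean by
\[
\Lambda(p,q)=\frac{q-p}{\log q-\log p},\qquad p,q>0 .
\]

\begin{thm}\label{thm-exit}
Let $f\in C^\infty[0,\infty)$ be non-random, with $0<f(0)<\ell$. Let
$\tau$ be the exit time of $f(t)+W_t$ from $(0,\ell)$, and let $P_1$ and
$P_2$ be the probabilities of exit through the lower and the upper end.
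Then
\begin{equation}\label{3.1}
\E\tau\le\frac{\ell^2}{2}\,\Lambda(P_1,P_2).
\end{equation}
Equality holds if and only if $f$ is affine and $f(0)=\ell/2$.
\end{thm}

\begin{proof}
By scaling and translation we may take the interval to be $(-1,1)$, and
we must show that $\E\tau\le2\Lambda(P_1,P_2)$. Both exit probabilities
are positive, and $\Pp\{\tau>n\}\le\Pp\{|W_1|<2\}^n$.

\smallskip
\emph{Step 1. The density.} Let $u(t,x)$ be the density of $f(t)+W_t$ on
the event $\{\tau>t\}$. By parabolic regularity and the strong maximum
principle with its boundary version \cite{Friedman}, $u$ is smooth on
$(0,\infty)\times[-1,1]$, positive for $|x|<1$, and
\begin{equation}\label{3.2}
u_t=\tfrac12u_{xx}-f'u_x,\qquad u(t,\pm1)=0,\qquad
u_x(t,-1)>0>u_x(t,1).
\end{equation}
Moreover,
\begin{equation}\label{3.3}
\begin{gathered}
\E\tau=\int_0^\infty\!\!\int_{-1}^1u\dd x\dd t,\\
P_1=\frac12\int_0^\infty u_x(t,-1)\dd t,\qquad
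P_2=-\frac12\int_0^\infty u_x(t,1)\dd t .
\end{gathered}
\end{equation}
The function $u(t,\cdot)$ is a Gaussian density of variance $t$
multiplied by
\[
\Pp\{|f(t')+(x-f(t))t'/t+W^0_{t'}|<1\mbox{ for all }t'\le t\},
\]
where $W^0$ is a Brownian bridge on $[0,t]$. The constraint is convex in
the pair $(x,W^0)$. Marginals of log-concave functions are log-concave
(Pr\'ekopa \cite{Prekopa}). Applying this on finite grids of times and
passing to the limit, we see that the displayed probability is
log-concave in $x$. Hence
\begin{equation}\label{3.4}
(\log u)_{xx}\le-\frac1t,\qquad
\int_{-1}^1|u_x|\dd x=2\max_xu\le\frac{2}{\sqrt{2\pi t}} .
\end{equation}

\smallskip
\emph{Step 2. The comparison solution.} Put $\mu=\frac12\log(P_2/P_1)$
and
\[
V(y)=\frac{1-2\mu y-\e^{-2\mu y}}{2\mu^2}\le0,\qquad
g(y)=V'(y)=\frac{\e^{-2\mu y}-1}{\mu}.
\]
Direct calculation gives
\begin{equation}\label{3.5}
\tfrac12g'+\mu g=-1,\qquad P_1V(-1)+P_2V(1)=-2\Lambda(P_1,P_2).
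\end{equation}
Let $w(t,y)$ and $v(t,y)$ be the densities of Step 1 for the functions
$\mu t$ and $0$ in place of $f$. Then $w=\e^{\mu y-\mu^2t/2}v$, and $v$
is even in $y$. Define
\[
s=\frac{w_y}{w},\qquad
k(t,y)=\frac1{w(t,y)}\int_{-1}^yw(t,z)g(z)\dd z .
\]
By \eqref{3.2} and \eqref{3.4}, $s_y<0$, and $s(t,\cdot)$ decreases from
$+\infty$ to $-\infty$. The product
$wg=-2\e^{-\mu^2t/2}v\,\sinh(\mu z)/\mu$ is odd in $z$, so
\[
k(t,y)=2\e^{-\mu y}\int_{|y|}^1\frac{\sinh\mu z}{\mu}\,
\frac{v(t,z)}{v(t,y)}\dd z .
\]
By \eqref{3.4} and evenness, $v(t,z)/v(t,y)\le\e^{-(z^2-y^2)/(2t)}$ for
$z\ge|y|$. Therefore
\begin{equation}\label{3.6}
0<k(t,y)\le2\e^{2|\mu|}t,\qquad |y|<1 .
\end{equation}
At $y=\pm1$ the function $w$ has a simple zero and $wk$ has a double
zero. Thus $k$ is smooth up to the boundary, and $k(t,\pm1)=0$.

We need two identities. Put
\[
m=\tfrac12k_y+\mu k,\qquad c(t)=\tfrac12g(-1)w_y(t,-1)>0 .
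\]
By \eqref{3.5},
$gw_t=g(\frac12w_{yy}-\mu w_y)=(\frac12gw_y+w)_y$, and so
$(wk)_t=\frac12gw_y+w-c$. We also have
$w_t/w=\frac12s_y+\frac12s^2-\mu s$ and $k_y=g-sk$. These three
relations give the first identity below. The second follows by
differentiating $m$ and using $k_y=g-sk$ and \eqref{3.5}:
\begin{equation}\label{3.7}
k_t=1-\frac cw+sm-\tfrac12ks_y,\qquad
m_y=-1-sm-\tfrac12ks_y .
\end{equation}

\smallskip
\emph{Step 3. A functional of the density.} We match the points at which
$u$ and $w$ have the same logarithmic derivative. Namely, define
$Y(t,x)$ by
\[
s(t,Y(t,x))=\frac{u_x(t,x)}{u(t,x)},\qquad Y(t,\pm1)=\pm1 .
\]
Near the endpoints this equation reads $(w/w_y)(t,Y)=(u/u_x)(t,x)$. Both
quotients are smooth there, and vanish at the endpoints with space
derivative $1$. By the implicit function theorem, $Y$ is smooth on
$(0,\infty)\times[-1,1]$, and $Y_x(t,\pm1)=1$.

Let $a(t,y)=V(y)-k(t,y)$ and $b(t,y)=-\int_0^yk(t,z)\dd z$, so that
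$a_y=sk$ and $b_y=-k$. For fixed $t$ and $|x|<1$, the function
\begin{equation}\label{3.8}
y\mapsto u(t,x)a(t,y)+u_x(t,x)b(t,y)
\end{equation}
has derivative $u(t,x)k(t,y)[s(t,y)-s(t,Y)]$. It is therefore
stationary and maximal at $y=Y$. Define
\[
H(t)=\int_{-1}^1\big[u\,a(t,Y)+u_x\,b(t,Y)\big]\dd x .
\]
The integrand is $u$ times a convex function of $u_x/u$, so $H$ is a
generalized Fisher information. Such a functional does not change when
$u$ is translated. For this reason $f$ will drop out of its derivative.

By $a\le0$, \eqref{3.4} and \eqref{3.6}, we have
$H(t)\le2\e^{2|\mu|}\sqrt t$. Taking $y=x$ in \eqref{3.8} and
integrating by parts, we get $H(t)\ge\int u(t,x)V(x)\dd x$. Hence
\begin{equation}\label{3.9}
\limsup_{t\to0}H(t)\le0\le\liminf_{t\to\infty}H(t).
\end{equation}

\smallskip
\emph{Step 4. The derivative of $H$.} In this step $a,b,k,m,s,w$ and
their partial derivatives are evaluated at $(t,Y(t,x))$ unless another
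argument is shown, and $\partial_x$ is the total derivative. By the
stationarity of \eqref{3.8}, the terms containing $Y_t$ cancel, and
\[
H'=\int(u_ta+u_{xt}b)\dd x+\int(ua_t+u_xb_t)\dd x .
\]
Integration by parts turns the second integral into
$\int uk_t(Y_x-1)\dd x$. For the first, use \eqref{3.2} together with
$u_x=us$ and $u_{xx}-su_x=us_yY_x$. This gives
\[
u_ta+u_{xt}b=\partial_x\big[(\tfrac12u_x-f'u)a+u_tb\big]
+\tfrac12uks_yY_x^2 .
\]
At $x=\pm1$ we have $u=u_t=0$ and $a=V(\pm1)$. Consequently the quantity
\[
R(t)=H'(t)+\int u\dd x+\tfrac12V(-1)u_x(t,-1)-\tfrac12V(1)u_x(t,1)
\]
is equal to $\int u\,[1+k_t(Y_x-1)+\frac12ks_yY_x^2]\dd x$. By
\eqref{3.7}, the expression in the square brackets is
\[
\tfrac12ks_y(Y_x-1)^2+\frac cw(1-Y_x)-(sm+m_yY_x).
\]
After multiplication by $u$, each of the three terms is bounded in $x$.
The last one becomes $-\partial_x(um)$, whose integral is zero.

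For the middle term, put $\Gamma(y)=\int_0^y\mathrm{d}z/w(t,z)$. This
function has only logarithmic singularities at $\pm1$, so $u\Gamma(Y)$
and $u\Gamma(x)$ vanish at the endpoints. For fixed $x$, the function
$y\mapsto u/w(t,y)+u_x\Gamma(y)$ has derivative
$u[s(t,Y)-s(t,y)]/w(t,y)$, and so it is minimal at $y=Y$. Integrating by
parts and then replacing $Y$ by $x$, we obtain
\[
\begin{aligned}
\int\frac{u(1-Y_x)}{w(t,Y)}\dd x
&=\int\Big[\frac{u}{w(t,Y)}+u_x\Gamma(Y)\Big]\dd x\\
&\le\int\Big[\frac{u}{w(t,x)}+u_x\Gamma(x)\Big]\dd x
=\int\partial_x\big[u\Gamma(x)\big]\dd x=0 .
\end{aligned}
\]
Since $c>0$, $k>0$ and $s_y<0$, we conclude that
\begin{equation}\label{3.10}
R(t)\le\frac12\int uks_y(Y_x-1)^2\dd x\le0 .
\end{equation}

\smallskip
\emph{Step 5. Conclusion.} Integrate \eqref{3.10} over $t$. By
\eqref{3.3} and \eqref{3.9},
\[
\E\tau+P_1V(-1)+P_2V(1)\le
\frac12\int_0^\infty\!\!\int uks_y(Y_x-1)^2\dd x\dd t\le0 .
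\]
In view of \eqref{3.5}, this is the required inequality.

If equality holds, then $Y_x\equiv1$, so $Y\equiv x$ and
$u(t,x)=\chi(t)w(t,x)$ for some $\chi>0$. Equation \eqref{3.2} gives
$\chi'w=\chi(\mu-f')w_x$, and at $x=1$ this yields $f'=\mu$. Letting
$t\to0$ shows that $f(0)=0$. Conversely, let $f(t)=\mu t$ for any real
$\mu$. Then $P_2/P_1=\e^{2\mu}$, and
$\E\tau=\tanh(\mu)/\mu=2\Lambda(P_1,P_2)$.
\end{proof}

If $P_2/P_1=\e^\theta$, the expression minimized in \eqref{1.2} equals
\begin{equation}\label{3.11}
\frac{\alpha P_1+\beta P_2}{2\Lambda(P_1,P_2)} .
\end{equation}
This is how the functional of \cite{A1} reappears in our problem. Under
the assumptions of Theorem \ref{thm-exit} we therefore have
\begin{equation}\label{3.12}
4\Psi\,\E\tau\le\ell^2(j_1P_1+\kappa P_2).
\end{equation}

\section{\bf Lower bounds for the cost as $L$ increases to infinity}

We first carry \eqref{3.12} over to Poisson input. The estimate must be
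uniform over all timetables of departures, however irregular, and over
all initial levels, including those next to a boundary.

\begin{lem}\label{lem-table}
Let $N$ be a unit Poisson process, let $q\in\{1,\ldots,L\}$, and let
$0<t_1<t_2<\ldots$ be non-random. Put
\[
\nu=\min\{n\ge1:\ q+N(t_n)-n\notin[1,L]\},
\]
and let $P_1$, $P_2$ be the probabilities of exit downwards and upwards.
Then for all large $L$
\[
4\Psi L^{-2}\,\E\nu\le j_1P_1+\kappa P_2+\varepsilon_L ,
\]
where $\varepsilon_L\to0$ does not depend on $q$ or on $(t_n)$.
\end{lem}

\begin{proof}
We may assume that $t_n\to\infty$. Indeed, otherwise $\nu$ is almost
surely finite, and we can replace $t_n$ by $t_i+n-i$ for $n>i$ and then
let $i\to\infty$.

Let $d(t)=\#\{n:t_n\le t\}$ and $Z(t)=q+N(t)-d(t)$, and let $\sigma$ be
the exit time of $Z$ from $[1,L+1]$. The process $Z$ has unit jumps
almost surely, and it is nondecreasing between the times $t_n$. Hence it
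exits on the same side as the sequence $Z(t_n)$ leaves $[1,L]$, and
$\nu\le d(\sigma)+1\le N(\sigma)+L+1$. Thus
\begin{equation}\label{4.1}
\E\nu\le\E\sigma+L+1 .
\end{equation}

Fix $\eta>0$ and a positive integer $T$. We restart the process at time
$\eta L^2$. Put
\[
p(x)=\Pp\{\sigma>\eta L^2,\ Z(\eta L^2)=x\},\qquad
d^*(t)=d(\eta L^2+t)-d(\eta L^2).
\]
For an integer $x$ let $Z_x(t)=x+N(t)-d^*(t)$. Let $\sigma_x\ge0$ be its
exit time from $[1,L+1]$, and $h(x)$ the probability that the exit is
upwards. The function $h$ is nondecreasing. By the Markov property,
\begin{equation}\label{4.2}
\begin{gathered}
\E\sigma\le\eta L^2+\sum_xp(x)\E\sigma_x,\\
\sum_xp(x)(1-h(x))\le P_1,\qquad \sum_xp(x)h(x)\le P_2 .
\end{gathered}
\end{equation}
Recall that $\max_i\Pp\{N(t)=i\}\sim(2\pi t)^{-1/2}$. For large $L$ it
follows that $p(x)\le1/(L\sqrt\eta)$. It also follows that, from any
time and any level, the probability of being in $[1,L+1]$ after a
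further time $L^2$ is at most $1/2$. Therefore
\begin{equation}\label{4.3}
\Pp\{\sigma_x>TL^2\}\le2^{-T},\qquad
\E(\sigma_x-TL^2)^+\le2^{1-T}L^2 .
\end{equation}

By Donsker's theorem and Skorokhod's representation \cite{Billingsley},
there are integers $\Delta=o(L)$, numbers $\zeta_L\to0$, and a coupling
of $N$ with $W$ such that the event
\[
\Omega_L=\Big\{\sup_{t\le TL^2}|N(t)-t-W_t|\le\Delta-2\Big\}
\]
has probability at least $1-\zeta_L$. None of these depends on the
timetable. Choose a smooth $f$ with $f(0)=0$ and
$|f(t)-t+d^*(t)|\le1$ for all $t$. For $1\le x\le L+1$, let $\tau_x$ be
the exit time of $x+f(t)+W_t$ from $(-\Delta,L+2+\Delta)$, and
$\widetilde h(x)$ the probability that this exit is upwards.

On $\Omega_L$ the paths $Z_x$ and $x+f+W$ differ by less than $\Delta$
up to time $TL^2$. So $\tau_x\ge\min(\sigma_x,TL^2)$ on $\Omega_L$, and
by \eqref{4.3}
\begin{equation}\label{4.4}
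\E\sigma_x\le\E\tau_x+(T\zeta_L+2^{1-T})L^2 .
\end{equation}
Further, on $\Omega_L$, if $Z_{x-2\Delta}$ exits upwards by time $TL^2$,
then $x+f+W$ exits upwards. Likewise, if $Z_{x+2\Delta}$ exits downwards
by that time, then $x+f+W$ exits downwards. Since $h$ is monotone, this
gives
\[
|\widetilde h(x)-h(x)|\le h(x+2\Delta)-h(x-2\Delta)+\zeta_L+2^{-T}.
\]
The differences of $h$ on the right sum over $x$ to at most $4\Delta$.
Hence
\begin{equation}\label{4.5}
\sum_xp(x)|\widetilde h(x)-h(x)|\le
\frac{4\Delta}{L\sqrt\eta}+\zeta_L+2^{-T}.
\end{equation}
Finally, \eqref{3.12} gives
\[
4\Psi\,\E\tau_x\le(L+2+2\Delta)^2
\big[j_1(1-\widetilde h(x))+\kappa\widetilde h(x)\big].
\]
Combining this with \eqref{4.1}, \eqref{4.2}, \eqref{4.4} and
\eqref{4.5}, we find
\[
4\Psi L^{-2}\E\nu-j_1P_1-\kappa P_2\le
4\Psi(\eta+2^{1-T})+|j_1-\kappa|2^{-T}+o(1),
\]
uniformly in $q$ and $(t_n)$. As $\eta$ and $T$ are arbitrary, the lemma
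is proved.
\end{proof}

\begin{thm}\label{thm-lower}
We have $\liminf_{L\to\infty}LJ^{all}(L)\ge4\Psi$. If \eqref{1.1} holds,
$\delta\to0$ and $L\delta\to\infty$, then
$\liminf L\delta J^\delta(L)\ge2\rho_{1,2}\Psi$.
\end{thm}

\begin{proof}
Fix a policy. All the terms $o(1)$ below are uniform over policies. Let
$K=o(L^2)$ be a nonnegative integer. Put $n_0=0$, and let $n_{i+1}$ be
the first index greater than $n_i+K$ at which an alarm occurs. For
$i\ge1$ put $\omega_i=j_1$ if the alarm at $n_i$ is lower, and
$\omega_i=\kappa$ if it is upper.

Let $m=n_i+K$. Consider the lengths that the normal services
$m+1,m+2,\ldots$ would have if no further alarm occurred. They are
determined by $\F_m$ and, in the class $\A_\delta$, by
$\xi_{m+1},\xi_{m+2},\ldots$ The input after $T_m$ is a Poisson process
independent of these data. Up to the next alarm the actual lengths are
the ones just described. Lemma \ref{lem-table} thus applies
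conditionally. It shows that $n_{i+1}$ is finite and, because
$K=o(L^2)$ and $\omega_{i+1}\ge\min(j_1,\kappa)$, that
\[
\E[\omega_{i+1}\mid\F_{n_i}]\ge
\frac{4\Psi-o(1)}{L^2}\,\E[n_{i+1}-n_i\mid\F_{n_i}] .
\]
Multiply by $\mathbf{1}\{n_i<n\}$, take expectations and sum over
$i\ge0$. The increments $n_{i+1}-n_i$ with $n_i<n$ add up to at least
$n$, so
\begin{equation}\label{4.6}
\E\sum_{i\ge1:\,n_i<n}\omega_i\ge
\frac{4\Psi-o(1)}{L^2}\,n-\max(j_1,\kappa).
\end{equation}

For the class $\A$ take $K=0$. At an upper alarm $O_{n_i}\ge1$, so the
left-hand side of \eqref{4.6} is at most $G_n$. Hence
$\gamma\ge(4\Psi-o(1))/L^2$, and \eqref{2.2} gives the first statement.

For the class $\A_\delta$ take $K=\lceil T/\delta^2\rceil$ with $T$
fixed. Then $K=o(L^2)$, because $L\delta\to\infty$. We estimate the
damage in the $K$ normal services that follow the alarm at $n_i$. After
a lower alarm $X_{n_i+1}=1$. Since always $X_n\ge1$, relation
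\eqref{2.1} gives
\[
\sum_{n=n_i+1}^{n_i+K}I_n\ge
\max_{0\le l\le K}\sum_{n=n_i+1}^{n_i+l}\big(1-A_n(1+\delta)\big).
\]
After an upper alarm $X_{n_i+1}=L$, and $X_n\le L$ gives in the same way
\[
\sum_{n=n_i+1}^{n_i+K}O_n\ge
\max_{0\le l\le K}\sum_{n=n_i+1}^{n_i+l}\big(A_n(1-\delta)-1\big).
\]
Both random walks are independent of $\F_{n_i}$. By \eqref{2.3} their
steps have mean $-\delta$, variance tending to $\rho_{1,2}$, and bounded
third moments. By the invariance principle and Fatou's lemma, each
maximum has expectation at least $(\beta_T-o(1))/\delta$, where
\[
\beta_T=\E\max_{t\le T}\big(\sqrt{\rho_{1,2}}\,W_t-t\big).
\]
The blocks of indices $(n_i,n_i+K]$ are disjoint, and therefore
\[
G_{n+K}\ge\frac{\beta_T-o(1)}{\delta}\;\E\sum_{i\ge1:\,n_i<n}\omega_i .
\]
By \eqref{4.6}, $\gamma\ge(4\Psi\beta_T-o(1))/(L^2\delta)$. Since
$L^2\delta\to\infty$, relation \eqref{2.2} yields
$\liminf L\delta J^\delta(L)\ge4\Psi\beta_T$. The all-time maximum of
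$\sqrt{\rho_{1,2}}\,W_t-t$ is exponential with mean $\rho_{1,2}/2$, so
letting $T\to\infty$ completes the proof.
\end{proof}

\section{\bf Solution of the control problem}

We now construct policies that imitate the case of equality in Theorem
\ref{thm-exit}. The following lemma bounds the size of a first overflow.

\begin{lem}\label{lem-over}
Assume \eqref{1.1}. For every $D>0$ there is a finite constant $M(D)$
with the following property. Let $L\ge2D$, and let the initial level be
arbitrary. Let $\nu\ge1$ be a stopping time not exceeding the index of
the first upper alarm, and let $1-D/L\le r_n\le2$ for $n\le\nu$. Then
\[
\E\nu\le M(D)L^2,\qquad \E O_\nu\le M(D).
\]
\end{lem}

\begin{proof}
There is $c_D>0$ such that for all $L\ge2D$ and $1\le l\le L$
\[
\Pp\Big\{\sum_{n=1}^{l^2}\big(A_n(1-D/L)-1\big)\ge l\Big\}\ge c_D .
\]
For large $l$ this follows from the Berry--Esseen theorem, since the sum
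has mean at least $-Dl$ and variance at least $l^2/2$. For bounded $l$
it follows from $A_n(1-D/L)\ge A_n(1/2)$.

Consequently, whenever $n\le\nu$ and $X_n>L-l$, the conditional
probability that $\nu<n+l^2$ is at least $c_D$. Hence
\[
\E\,\#\{n\le\nu:\ X_n>L-l\}\le l^2/c_D .
\]
For $l=L$ this bounds $\E\nu$, and so the inequality also holds for
$l>L$. Now $O_n$ is the number of integers $l$ with $L-X_n<l<A_n$. Also
$A_n\le A_n(2)$ for $n\le\nu$, and $A_n(2)$ is independent of
$\F_{n-1}$. Therefore
\[
\E O_\nu=\E\sum_{n\le\nu}O_n\le
\frac1{c_D}\sum_{l\ge1}l^2\,\Pp\{A_1(2)>l\},
\]
which is finite by \eqref{1.1}.
\end{proof}

Let $\delta\to0$ and $L\delta\to\infty$, and let $\theta$ attain the
minimum defining $\Psi$ in \eqref{1.2}. Choose $D=D(L)\to\infty$ so
slowly that
\[
D+|\theta|\le L\delta,\qquad \delta M(D+|\theta|)\to0 .
\]
The \emph{recentring policy} works in cycles. A cycle of type 1 starts
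at level $1$, and a cycle of type 2 starts at level $L$. A cycle has two
stages.

\smallskip
$\bullet$ The first stage consists of $\lfloor L/(2\delta)\rfloor$
normal services, with load $1+\delta$ for type 1 and $1-\delta$ for type
2. Alarms at the boundary where the cycle started are ignored. An alarm
at the opposite boundary ends the cycle.

\smallskip
$\bullet$ In the second stage the operator keeps to a timetable. Let
$t_n$ be the total length of the first $n$ services of this stage, and
let $e_n=t_n-n(1+\theta/L)$ be the delay. The next service has load
\begin{equation}\label{5.1}
1+\frac{\theta-D\,\mathrm{sgn}\,e_n}{L}.
\end{equation}
The first alarm of this stage ends the cycle.

\smallskip
The next cycle has type 1 if the closing alarm is lower, and type 2 if
it is upper. This policy belongs to $\A_\delta$. We can now state the
solution of the control problem.

\begin{thm}\label{thm-main}
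Let $j_1,j_2>0$ and $0<\rho_2<1$ be given.

$\bullet$ Assume \eqref{1.1}, and let $\delta\to0$ and
$L\delta\to\infty$. Then
\begin{equation}\label{5.2}
\lim L\delta\,J^\delta(L)=2\rho_{1,2}\Psi=2J^{const},
\end{equation}
and the recentring policy is asymptotically optimal.

$\bullet$ With no restriction on the lengths of normal services,
\begin{equation}\label{5.3}
\begin{aligned}
4\Psi&\le\liminf_{L\to\infty}LJ^{all}(L)\le
\limsup_{L\to\infty}LJ^{all}(L)\\
&\le4\Psi\Big(j_1,\frac{\kappa}{\e-2}\Big)\le\frac{4\Psi}{\e-2}.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
The lower bounds are given by Theorem \ref{thm-lower}. For the upper
bound in \eqref{5.2} we analyse one cycle of the recentring policy. Its
\emph{length} is the number of its normal services, and its
\emph{weight} is the sum of $j_1I_n+\kappa O_n$ over them.

\smallskip
\emph{The weight.} During the first stage the level is a random walk
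reflected at the boundary where it started. The sum of the $I_n$ (type
1) or of the $O_n$ (type 2) over this stage is at most
\[
\sup_{l\ge0}\sum_{n\le l}\big(1-A_n(1+\delta)\big)
\quad\mbox{or}\quad
\sup_{l\ge0}\sum_{n\le l}\big(A_n(1-\delta)-1\big),
\]
respectively. By Kingman's inequality \cite{Kingman}, the expected
supremum of a random walk with drift $-\delta$ is at most the variance
of a step divided by $2\delta$. By \eqref{2.3} this bound is
$(\rho_{1,2}+o(1))/(2\delta)$. The only other contribution comes from
the closing alarm. Apply Lemma \ref{lem-over} to the first stage of type
1 and to the second stage of either type. It shows that this
contribution has mean at most $j_1+2\kappa M(D+|\theta|)=o(1/\delta)$.
So the expected weights of the two types of cycle are at most
\begin{equation}\label{5.4}
j_1\frac{\rho_{1,2}+o(1)}{2\delta}\quad\mbox{and}\quad
\kappa\frac{\rho_{1,2}+o(1)}{2\delta}.
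\end{equation}

\smallskip
\emph{The length and the closing alarm.} Over the first stage, the
unreflected walk has total drift $L/2+O(1)$ towards the middle and
variance $O(L/\delta)=o(L^2)$. The reflection term has mean
$O(1/\delta)=o(L)$. By Kolmogorov's inequality the second stage is
reached with probability tending to $1$, and its initial level $X$
satisfies $X/L\to1/2$ in probability.

Continue the rule \eqref{5.1} indefinitely, disregarding alarms, and
number the services from the start of the second stage. Put
$U_n=\sum_{i\le n}r_i(\xi_i-1)$, so that
\[
e_n=U_n-\frac DL\sum_{i<n}\mathrm{sgn}\,e_i .
\]
Considering the last index before $n$ at which the delay was zero or had
the opposite sign, we get
\begin{equation}\label{5.5}
|e_n|\le\max_{0\le i<n}\Big\{|U_n-U_i|-\frac DL(n-i-2)\Big\}.
\end{equation}
Since $|r_i-1|\le\delta\to0$, Doob's inequality and Donsker's theorem
show that $U_{\lfloor L^2t\rfloor}/L$ converges weakly to
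$\sqrt{\rho_{1,2}-1}\,W_t$. Fix $T$ and $\eta>0$, and let $n\le TL^2$.
Because $D\to\infty$, with probability tending to $1$ all the terms in
\eqref{5.5} with $n-i>\eta L^2$ are negative. The other terms are
bounded by $\delta$ plus the largest oscillation of $U$ over $\eta L^2$
steps. Letting $\eta\to0$, we conclude that
$\max_{n\le TL^2}|e_n|/L\to0$ in probability.

Until the first alarm, the level after $n$ services of the second stage
is
\[
X+N(t_n)-n=X+\big(N(t_n)-t_n\big)+\frac{\theta n}{L}+e_n ,
\]
where $N$ is a unit Poisson process. With $n=\lfloor L^2t\rfloor$, this
expression divided by $L$ converges weakly to $\frac12+\theta t+W_t$.
The time and side of exit from $(0,1)$ are almost surely continuous
functionals of the limit. Its exit probabilities satisfy
$P_2/P_1=\e^\theta$, and its mean exit time is $\Lambda(P_1,P_2)/2$ by
the case of equality in Theorem \ref{thm-exit}.

So, for either type of cycle, the distribution of the next type tends to
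$(P_1,P_2)$. By Fatou's lemma the expected length is at least
$(\Lambda(P_1,P_2)/2-o(1))L^2$, and by Lemma \ref{lem-over} it is
finite.

\smallskip
\emph{The cost.} The types form a two-state Markov chain, whose
stationary distribution tends to $(P_1,P_2)$. By the renewal reward
theorem \cite{Ross}, applied at the starts of cycles of type 1, $G_n/n$
converges to the ratio of the stationary mean weight to the stationary
mean length. From \eqref{5.4} and \eqref{3.11},
\[
\gamma\le\frac{\rho_{1,2}+o(1)}{2\delta}\cdot
\frac{2(j_1P_1+\kappa P_2)}{L^2\Lambda(P_1,P_2)}
=\frac{2\rho_{1,2}\Psi+o(1)}{L^2\delta}.
\]
Together with \eqref{2.2} this proves \eqref{5.2}.

\smallskip
\emph{Unrestricted services.} Now let $\theta$ attain the minimum
defining $\Psi(j_1,\kappa/(\e-2))$, and let every alarm end a cycle. The
first stage is one service of length $L/2$ for type 1, and
$\lfloor L/2\rfloor$ services of length $L^{-2}$ for type 2. In the
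second stage all services have length $1+\theta/L$.

In the first stage the probability of an alarm and the expected overflow
both tend to zero, and the final level divided by $L$ tends to $1/2$ in
probability. The conclusions above on the expected length and the next
type therefore remain valid, with $\xi\equiv1$ and $e_n\equiv0$.

In the second stage, given the level $X_n$ and an upper alarm, $O_n$ is
distributed as $A-i+1$ conditioned on $A\ge i$. Here $i=L+2-X_n\ge2$,
and $A$ is Poisson with mean $1+\theta/L$. The Poisson distribution has
an increasing hazard rate, so the conditional mean is at most
\[
\E[A-1\mid A\ge2]\to\frac{\e^{-1}}{1-2\e^{-1}}=\frac1{\e-2}.
\]
Thus a cycle of either type has expected weight at most
$j_1P_1+\kappa P_2/(\e-2)+o(1)$. The renewal reward theorem,
\eqref{3.11} and \eqref{2.2} give the upper bound in \eqref{5.3}. The
last inequality there holds because $\e-2<1$.
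\end{proof}

\section{\bf Concluding remarks}

The positive limiting cost found in \cite{A1} comes from keeping the
release rate constant. The two alarms already present in the model carry
enough information to reduce the cost to the order $1/L$, and no
further. The minimization in \eqref{1.2}, which determines the best
constant load, also governs the improved problem. For example, if
$j_1=j_2\rho_2/(1-\rho_2)$, then $\theta=0$ and $\Psi=j_1$. The best
constant load then costs $j_1\rho_{1,2}+o(1)$, the recentring policy
costs $(2j_1\rho_{1,2}+o(1))/(L\delta)$, and no policy based on the
alarms costs less than $(4j_1-o(1))/L$.

Two questions are not settled here. The first is the optimal cost in
$\A_\delta$ when $L\delta$ stays bounded, so that recentring is no
longer fast compared with the time between alarms. The second is the
exact constant in \eqref{5.3}. The gap there is at most the factor
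$1/(\e-2)<1.4$, and it comes only from the mean size of an overflow.

\begin{thebibliography}{99}

\bibitem{A1} \textsc{Abramov, V.M.} (2007). Optimal control of a large
dam. \emph{Journal of Applied Probability}, 44, 249--258.
arXiv:math/0512118.

\bibitem{A2} \textsc{Abramov, V.M.} (2007). Optimal control of a large
dam, taking into account the water costs. arXiv:math/0701458.

\bibitem{A3} \textsc{Abramov, V.M.} (2018). Optimal control of a large
dam with compound Poisson input and costs depending on water levels.
arXiv:1811.03445.

\bibitem{Anderson} \textsc{Anderson, T.W.} (1955). The integral of a
symmetric unimodal function over a symmetric convex set and some
probability inequalities. \emph{Proceedings of the American Mathematical
Society}, 6, 170--176.

\bibitem{Bai} \textsc{Bai, X., Chen, X. and Stolyar, A.} (2022). Average
cost optimality in partially observable lost-sales inventory systems.
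\emph{Operations Research}, doi:10.1287/opre.2022.2305.

\bibitem{BCS} \textsc{Bensoussan, A., \c{C}akany{\i}ld{\i}r{\i}m, M. and
Sethi, S.P.} (2007). Partially observed inventory systems: the case of
zero-balance walk. \emph{SIAM Journal on Control and Optimization}, 46,
176--209.

\bibitem{Billingsley} \textsc{Billingsley, P.} (1999). \emph{Convergence
of Probability Measures}, 2nd edn. John Wiley, New York.

\bibitem{CWY} \textsc{Cao, P., Wang, X. and Yao, D.} (2025). Optimal
drift rate control and two-sided impulse control for a Brownian system
with the long-run average criterion. \emph{Advances in Applied
Probability}, 57, 271--304.

\bibitem{CBR} \textsc{Chupeau, M., B\'enichou, O. and Redner, S.}
(2015). Optimal strategy to capture a skittish lamb wandering near a
precipice. arXiv:1504.05107.

\bibitem{Faddy} \textsc{Faddy, M.J.} (1974). Optimal control of finite
dams: discrete (2-stage) output procedure. \emph{Journal of Applied
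Probability}, 11, 111--121.

\bibitem{Feller} \textsc{Feller, W.} (1971). \emph{An Introduction to
Probability Theory and Its Applications}, Vol.~II, 2nd edn. John Wiley,
New York.

\bibitem{Friedman} \textsc{Friedman, A.} (1964). \emph{Partial
Differential Equations of Parabolic Type}. Prentice-Hall, Englewood
Cliffs.

\bibitem{Kingman} \textsc{Kingman, J.F.C.} (1962). Some inequalities for
the queue $GI/G/1$. \emph{Biometrika}, 49, 315--324.

\bibitem{Prekopa} \textsc{Pr\'ekopa, A.} (1973). On logarithmic concave
measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)},
34, 335--343.

\bibitem{Ross} \textsc{Ross, S.M.} (1970). \emph{Applied Probability
Models with Optimization Applications}. Holden-Day, San Francisco.

\end{thebibliography}

\end{document}
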